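# Well-Definedness of BLOG Models: A Proof with One Seed per Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the well-definedness theorem for BLOG: a model with countably many basic variables specifies exactly one distribution, provided that in each possible world each variable belongs to a finite self-supporting instantiation. We attach an independent random seed to each variable and solve the resulting equations. The product formula then holds for all sampling orders at once. The argument also covers real-valued variables when the model is Borel measurable and the product formula is read as an integral.

## 1 Introduction

A generative model describes a world by saying how to sample it. When the set of objects is unknown, there may be infinitely many variables, and the order in which they can be sampled may depend on their values. One must then prove that the description determines a distribution. For the BLOG language, this is Theorem 1 of Milch et al. [2005a], who deduce it from their theory of contingent Bayesian networks [Milch et al., 2005b]. A full treatment appears in [Milch, 2006].

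It is easy to specify one sampling procedure. The difficulty is that the semantics prescribes a product formula for *every* admissible order, including orders that the procedure never follows. We remove this difficulty by indexing the random seeds by variables rather than by sampling steps. The sampled world then satisfies one equation per variable, and these equations mention no order. Each event in the product formula becomes a box in the space of seeds, and the formula gives its volume. Uniqueness holds because these events are closed under intersection.

Sec. 2 gives three examples of what a proof must handle. Sec. 3 describes possible worlds, and Sec. 4 proves the theorem for variables with countable ranges. Sec. 5 adds the measurability details for real-valued variables. Sec. 6 recovers the rejection sampling theorem of Milch et al., for evidence of positive probability. Earlier work is discussed in Sec. 7. We take definitions from the BLOG papers but assume none of their results.

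## 2 Examples

**Example 1** [Milch et al., 2005a]. An urn holds a Poisson number of colored balls. We draw one and observe its color with noise. The observation has infinitely many potential parents, one for each ball that might exist. In any one world it depends only on which ball was drawn and on that ball's color.

**Example 2.** Toss a coin. On heads, sample $A$ and then $B$ given $A$. On tails, sample $B$ and then $A$ given $B$. The dependency graph has a cycle, and no single order serves all worlds. This is the pattern of the hurricane example in [Milch et al., 2005b].

**Example 3.** Let the outcomes be the bit sequences that are eventually zero, and require the bits to be independent fair coins. There are no dependencies, yet no distribution exists: each of the countably many outcomes would have probability zero.

Ex. 3 is not a BLOG model. It shows that a proof must use some property of BLOG's possible worlds to keep an infinite sampling run from leaving them. Lemma 1 supplies that property.

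## 3 Semantics: Possible Worlds

### 3.1 Objects and basic variables

A BLOG model $M$ has finitely many types and function symbols. Each type has a set of *guaranteed* objects, which is finite for user-defined types. Numbers and truth values are guaranteed objects of built-in types. A *number statement* for type $\tau$ with generating functions $g_1,\dots,g_k$, applied to objects $o_1,\dots,o_k$ of the appropriate types, can produce the *generated* objects

$$q=(\tau,(g_1,o_1),\dots,(g_k,o_k),n),\qquad n=1,2,\dots$$

The *universe* consists of the objects obtainable from guaranteed ones in finitely many such steps.

**Definition 1.** The set $\Omega$ of *possible worlds* consists of the structures with these properties.

1. The existing objects are the guaranteed ones together with, for each number statement and each appropriately typed tuple of existing objects, the objects $q$ above with $n\le N$. Here $N\ge0$ is finite and may depend on the statement and the tuple.
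2. Nonrandom functions are interpreted as $M$ specifies. Generating functions are read off the tuples, so $g_i(q)=o_i$, and are otherwise null.
3. Each random function maps existing arguments to an existing object of its return type or to null.

The set $\mathcal V$ of *basic variables* has members of two kinds, each indexed by *arguments* $o_1,\dots,o_k$ from the universe. A function variable gives the value of a random function at these arguments. A number variable gives the count $N$ for a number statement applied to them. If some argument does not exist, the variable takes its *default* value: 0 for number variables, false for Boolean functions, and null otherwise. Events in $\Omega$ are the members of the $\sigma$-field generated by $\mathcal V$.

For a generated object $q$, write $N_q$ for the number variable that produces it and $n_q$ for its last coordinate. Thus $q$ exists in $\omega$ exactly when $N_q(\omega)\ge n_q$.

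### 3.2 Completing an instantiation

An *instantiation* $\sigma$ assigns appropriately typed values to some basic variables, possibly infinitely many. Let $\Omega_\sigma$ be the set of worlds that agree with it.

**Definition 2.** A generated object $q$ is *present* in $\sigma$ if $\sigma$ assigns $N_q$ a value of at least $n_q$. Guaranteed objects and null are always present. We call $\sigma$ *legal* if, whenever it gives a variable a non-default value, that value and the variable's arguments are present in $\sigma$.

Extending an instantiation preserves presence. Hence an increasing union of legal instantiations is legal.

**Lemma 1.** *For each legal $\sigma$, exactly one world $\bar\sigma$ agrees with $\sigma$ and gives all other basic variables their defaults. Its objects are those present in $\sigma$.*

*Proof.* There is only one candidate. Its objects must be the present ones, its random functions must be given by $\sigma$ and the defaults, and its other functions must be given by property 2.

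If $q$ is present, then $N_q$ has a non-default value, so the objects generating $q$ are present. This gives property 1. Assigned values are present, which gives property 3. Finally, a variable with an absent argument takes its default in this world, and legality prevents $\sigma$ from assigning it anything else. ∎

## 4 Semantics: Probabilities

In this section $M$ is *discrete*, meaning that each basic variable has a countable range.

### 4.1 Dependency statements

Each basic variable $V$ is governed by a statement consisting of clauses. In a given world, the first clause whose condition holds selects an elementary conditional probability distribution (CPD) and passes it some arguments.

The *context* $c_V(\omega)$ records whether the arguments of $V$ all exist in $\omega$ and, if so, which clause applies and the values of its CPD arguments. A context $c$ determines a distribution $p_V(\cdot\mid c)$. BLOG imposes two rules that we need:

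- If an argument of $V$ does not exist, or no clause applies, all the mass is on the default.
- A generated object receives positive probability only if it was passed to the CPD. In particular, it exists in $\omega$.

### 4.2 Declarative semantics

**Definition 3.** An instantiation $\sigma$ *supports* $V$ if $c_V$ is constant on $\Omega_\sigma$. A finite instantiation is *self-supporting* if it can be listed as $X_1=x_1,\dots,X_N=x_N$ so that each $X_n$ is supported by the assignments before it. We write $c_n$ for the context that those assignments determine.

If no world agrees with those assignments, $c_n$ may be chosen arbitrarily; the proof works for any choice. Note that any extension of an instantiation supporting $V$ also supports $V$.

**Definition 4.** A distribution $P$ on $\Omega$ *satisfies* $M$ if, for every self-supporting $\sigma$ and every such listing,

$$P(\Omega_\sigma)=\prod_{n=1}^N p_{X_n}(x_n\mid c_n).\tag{1}$$

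The model is *well-defined* if exactly one distribution satisfies it.

The hypothesis of Milch et al. is the following.

> **(H)** The set $\mathcal V$ is countable, and for each $V\in\mathcal V$ and $\omega\in\Omega$, some self-supporting instantiation includes $V$ and agrees with $\omega$.

**Theorem 1.** *A discrete BLOG model satisfying (H) is well-defined.*

### 4.3 Existence and uniqueness

Let $u=(u_V)_{V\in\mathcal V}$ be independent uniform *seeds* in $[0,1)$. For each $V$ and context $c$, divide $[0,1)$ into consecutive half-open intervals of lengths $p_V(v\mid c)$, one for each value $v$. Let $F_V(c,r)$ be the value whose interval contains $r$. This value has positive probability, so Lemma 1 and the two rules of Sec. 4.1 give:

$$\text{if $\sigma$ is legal and omits $V$, then }\ \sigma\cup\{V=F_V(c_V(\bar\sigma),r)\}\ \text{ is legal.}\tag{2}$$

**Lemma 2.** *Under (H), for every $u$ there is a world $W=W(u)$ such that*

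$$V(W)=F_V(c_V(W),u_V)\quad\text{for all }V\in\mathcal V.\tag{3}$$

*Proof.* Enumerate $\mathcal V$ as a sequence and let $\sigma_0$ be empty. To form $\sigma_{t+1}$, take the earliest variable $V$ that $\sigma_t$ supports but omits, and add the assignment $V=F_V(c_V(\bar\sigma_t),u_V)$. If there is no such variable, add nothing. By (2), each $\sigma_t$ is legal, and hence so is their union $\sigma$. Put $W=\bar\sigma$.

A variable assigned at step $t$ satisfies (3), since $W$ and $\bar\sigma_t$ both agree with $\sigma_t$ and so give it the same context.

Suppose some variable is never assigned. By (H), it lies in a self-supporting instantiation that agrees with $W$. Let $X$ be the first never-assigned variable in the listing of that instantiation. After finitely many steps, the variables listed before $X$ have all received their values in $W$, and from then on $X$ is supported. Every later step therefore assigns a new variable that precedes $X$ in the enumeration of $\mathcal V$. There are only finitely many of these, a contradiction. ∎

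*Proof of Theorem 1.* Call $\Omega_\sigma$ a *self-supporting event* when $\sigma$ is self-supporting. There are countably many such events, and by (H) each event $\{V=v\}$ is a union of them. So they generate the $\sigma$-field.

*Existence.* For any self-supporting $\sigma$, listed as in Def. 3, we claim that

$$W(u)\in\Omega_\sigma\iff F_{X_n}(c_n,u_{X_n})=x_n\ \text{ for }n=1,\dots,N.\tag{4}$$

Indeed, if $W$ agrees with the first $n-1$ assignments, then $c_{X_n}(W)=c_n$, so (3) gives $X_n(W)=F_{X_n}(c_n,u_{X_n})$. The claim follows by induction on the length of the listing.

The right side of (4) defines a measurable set of seeds, so $W$ is measurable. Its $N$ conditions concern distinct seeds and have probabilities $p_{X_n}(x_n\mid c_n)$. By independence, the law of $W$ satisfies (1).

*Uniqueness.* If two self-supporting events $\Omega_\sigma$ and $\Omega_\rho$ meet, their intersection is $\Omega_{\sigma\cup\rho}$. This event is self-supporting: list $\sigma$, and then the remaining assignments of $\rho$ in their own order. So the self-supporting events, with the empty set, form a generating family closed under intersection. By Dynkin's theorem, two probability measures that agree on such a family are equal [Kallenberg, 2002, Lemma 1.17]. Equation (1) fixes their values on it. ∎

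## 5 Real-Valued Variables

BLOG also allows random functions with real or vector values. For these, (1) cannot be read as a statement about point masses: if the only variable is Gaussian, every atomless distribution on the reals would satisfy it. The product must be integrated, which calls for measurability assumptions that the original statement leaves implicit.

Call $M$ *Borel* if each variable's values and contexts lie in standard Borel spaces, each $c_V$ is measurable, and each $p_V$ is a probability kernel. For a finite list $s=(X_1,\dots,X_N)$ of distinct variables, let $X_s(\omega)$ be their tuple of values. Let $D_s$ be the set of value tuples that are self-supporting in this order. The integral form of (1) is

$$P(X_s\in B)=\mu_s(B):=\int_B\prod_{n=1}^N p_{X_n}(dx_n\mid c_n)\quad\text{for all $s$ and Borel }B\subseteq D_s.\tag{5}$$

Precisely, $\mu_s$ is the law obtained by sampling $X_1,\dots,X_N$ in turn, taking each context from the default completion of the earlier values. On $D_s$ these contexts are the $c_n$. For discrete variables, (5) is just (1) summed over $B$.

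**Theorem 2.** *If a Borel BLOG model satisfies (H), exactly one distribution on $\Omega$ satisfies (5).*

We use two textbook facts.

- For a probability kernel $p$ into a standard Borel space, there is a jointly measurable $F$ such that $F(c,r)$ has law $p(\cdot\mid c)$ when $r$ is uniform [Kallenberg, 2002, Lemma 3.22].
- A projection of a Borel subset of a product of two standard Borel spaces is *universally measurable*, that is, measurable for the completion of every finite Borel measure [Kechris, 1995, Theorem 21.10].

*Proof.* Take $F_V$ from the first fact. Reset its value to the default when the context reports a missing argument, or when the value is a generated object of probability zero. There are countably many generated objects, so this changes no distribution. Now (2) holds, and Lemma 2 applies unchanged.

Let $Y_s(u)$ be the tuple sampled along $s$ as above, using the functions $F_V$ and seeds $u_V$. It is defined by (2), is measurable, and has law $\mu_s$. The induction for (4) gives

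$$X_s(W(u))=x\iff Y_s(u)=x\qquad(x\in D_s).\tag{6}$$

The complete instantiation of any world is legal. So Lemma 1 identifies $\Omega$ with the legal complete instantiations, a Borel subset of the countable product of the ranges. A tuple $x$ lies outside $D_s$ exactly when, for some $n$, two worlds agree with $x_1,\dots,x_{n-1}$ but give $X_n$ different contexts. By the second fact, $D_s$ is universally measurable.

Now take the self-supporting events to be the sets $\{X_s\in B\}$ with $B\subseteq D_s$ universally measurable, and complete all measures. By (H), for each Borel $C$ we have the countable union

$$\{V\in C\}=\bigcup_{s\ni V}\{X_s\in D_s,\ V\in C\}.\tag{7}$$

By (6), the preimage under $W$ of a self-supporting event $\{X_s\in B\}$ is the measurable set $\{Y_s\in B\}$. So $W$ is measurable by (7), and its law satisfies (5).

Any $P$ satisfying (5) also satisfies it for universally measurable $B\subseteq D_s$. To see this, replace $B$ by a Borel subset that differs from it by a null set for both $\mu_s$ and the law of $X_s$. The intersection of self-supporting events for lists $s$ and $s'$ is a self-supporting event for $s$ followed by the new variables of $s'$. Dynkin's theorem and (7) give uniqueness. ∎

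## 6 Inference

The loop in Lemma 2 is the rejection sampler of Milch et al. [2005a], run without stopping. Their algorithm stops once the query and the finitely many evidence variables are assigned, and keeps the sample if it matches the evidence. It tests support by evaluating a variable's statement, reporting failure if a needed value is unassigned. Their second theorem now follows quickly.

The *symbol graph* has a node for each type and each random function. A number variable belongs to the node of its type. The parents of a node are:

- the random functions in the bodies of its statements;
- the types quantified over there, including in set expressions;
- the types of its arguments or generating objects.

**Theorem 3.** *Let $M$ be discrete or Borel, and suppose that:*

1. *no uncountable built-in type is an argument type of a function or the return type of a generating function;*
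2. *each quantifier and set expression has a finite range, given its restrictions on generating functions;*
3. *the symbol graph is acyclic.*

*Then $M$ is well-defined, in the sense of (1) or (5) respectively. For finite evidence $e$ with $P(e)>0$ and a query variable $Q$, the sampler takes finite time per sample, and its estimate of each probability $P(Q\in C\mid e)$ converges almost surely.*

As in the original algorithm, condition 2 is operational. The evaluator lists the range in finitely many steps, using the restricting terms and the number variables of the quantified type and of the types that generate it. Calls to elementary CPDs and nonrandom functions count as single steps.

*Proof.* Condition 1 makes $\mathcal V$ countable. Fix a world $\omega$. By condition 2 and induction on expressions, evaluating the statement for $V$ in $\omega$ halts after reading a finite set $R(V)$ of variables. These belong to proper ancestors of the node of $V$. Their values support $V$, since any world sharing them yields the same computation.

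By induction along the symbol graph, $V$ lies in a finite list in which each variable $X$ is preceded by all of $R(X)$. To build it, concatenate the lists for the members of $R(V)$, keep only first occurrences, and append $V$. Restricting $\omega$ to this list verifies (H), so Thm. 1 or Thm. 2 applies.

The support test halts on any legal $\sigma$, because each subexpression is either found undetermined or evaluated as in $\bar\sigma$. The proof of Lemma 2 remains valid with this test in place of support, using the lists just built in its last paragraph. Thus, while any variable is unassigned, each scan finds one that passes the test, and every variable is reached in finitely many steps.

The world produced by the unstopped run solves (3). That is all the existence proofs used, so it has law $P$. The strong law of large numbers, applied to the events $\{Q\in C\}\cap\Omega_e$ and $\Omega_e$, gives convergence. ∎

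## 7 Related Work

The theorems and the semantic definitions are due to Milch et al. [2005a]. The closest earlier arguments are those for contingent Bayesian networks and partition-based models [Milch et al., 2005b; Milch, 2006], whose outline we give from memory. They arrange self-supporting instantiations of discrete variables in a *split tree* and obtain a measure from Kolmogorov's extension theorem. They then verify the product formula for self-supporting instantiations that are not nodes of the tree. For BLOG they also check that sampling stays within the possible worlds.

The rule of choosing the earliest supported variable, and the reason it reaches every variable, come from that work. Lemma 1 contains Proposition 1 of [Milch et al., 2005a]. Our simplification is to keep only the equations (3) from the sampling run. The tree, the consistent family of measures and the transfer from one order to the others are all replaced by the equivalence (4). In the discrete case, the only outside facts needed are Dynkin's theorem and the existence of a sequence of independent uniform variables.

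Writing variables as functions of independent noise is an old idea. It underlies structural equation models [Pearl, 2000], the logic programming semantics of Poole [1993] and Sato [1995], and the random-world semantics of McAllester et al. [2008]. Fixing the randomness at each site in advance, so that the order of operations becomes irrelevant, is also the idea behind the stacks of Propp and Wilson [1998]. We claim only its use to shorten this proof.

Other existence theorems assume a fixed dependency graph. Kersting and De Raedt [2001] require it to be acyclic with finite ancestor sets. Wu et al. [2018] use projective families of measures to treat well-founded graphs of any cardinality. Their theorem allows uncountably many variables, which (H) does not, but it excludes Ex. 2. For generative Datalog with continuous distributions, Grohe et al. [2021] build Markov processes and prove that the output does not depend on the order in which rules are applied.

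## References

[Grohe et al., 2021] M. Grohe, B. L. Kaminski, J.-P. Katoen, and P. Lindner. Generative Datalog with continuous distributions. arXiv:2001.06358, version of February 2021.

[Kallenberg, 2002] O. Kallenberg. *Foundations of Modern Probability*. Springer, 2nd edition, 2002.

[Kechris, 1995] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[Kersting and De Raedt, 2001] K. Kersting and L. De Raedt. Bayesian logic programs. arXiv:cs/0111058, 2001.

[McAllester et al., 2008] D. McAllester, B. Milch, and N. D. Goodman. Random-world semantics and syntactic independence for expressive languages. Technical Report MIT-CSAIL-TR-2008-025, 2008.

[Milch, 2006] B. Milch. *Probabilistic Models with Unknown Objects*. PhD thesis, UC Berkeley, 2006. Technical Report UCB/EECS-2006-174.

[Milch et al., 2005a] B. Milch, B. Marthi, S. Russell, D. Sontag, D. L. Ong, and A. Kolobov. BLOG: Probabilistic models with unknown objects. In *Proc. IJCAI*, 2005.

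[Milch et al., 2005b] B. Milch, B. Marthi, D. Sontag, S. Russell, D. L. Ong, and A. Kolobov. Approximate inference for infinite contingent Bayesian networks. In *Proc. AISTATS*, pages 238–245, 2005.

[Pearl, 2000] J. Pearl. *Causality*. Cambridge University Press, 2000.

[Poole, 1993] D. Poole. Probabilistic Horn abduction and Bayesian networks. *Artificial Intelligence*, 64:81–129, 1993.

[Propp and Wilson, 1998] J. G. Propp and D. B. Wilson. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *Journal of Algorithms*, 27:170–217, 1998.

[Sato, 1995] T. Sato. A statistical learning method for logic programs with distribution semantics. In *Proc. ICLP*, 1995.

[Wu et al., 2018] Y. Wu, S. Srivastava, N. Hay, S. S. Du, and S. Russell. Discrete-continuous mixtures in probabilistic programming: Generalized semantics and inference algorithms. In *Proc. ICML*, 2018. arXiv:1806.02027.
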